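# Concentration inequalities for Gibbs sampling of the critical Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gibbs sampling as a way of computing the mean of an observable depending on few spins, for the nearest-neighbour ferromagnetic Ising model on finite subsets of $\mathbb Z^d$. For $d\ge5$ and bounded external fields, the empirical mean of $n$ sweeps satisfies a Gaussian concentration inequality of speed $n$. Its constants are independent of the volume, of the scan order and of $\beta\le\beta_c$, although there is no uniform spectral gap at $\beta_c$. The inequality holds from equilibrium, and from every starting point after adding a volume-independent bias that tends to zero. For $d=2,3,4$ the inequality from equilibrium fails at $\beta_c$. The main tool is a tensorization inequality for entropy whose exponent is the bubble diagram. Its application uses published numerical constants.

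## 1 Introduction

Let $\Lambda\subset\mathbb Z^d$ have a large finite number $N$ of sites, and let $\mu$ be the Ising measure
$$\mu(\sigma)\propto\exp\Big(\beta\sum_{\{x,y\}\subset\Lambda,\ |x-y|=1}\sigma_x\sigma_y+\sum_{x\in\Lambda}h_x\sigma_x\Big),\qquad \sigma\in\{-1,1\}^\Lambda .$$
Any fixed boundary condition can be absorbed in the field $h$. Gibbs sampling visits the sites in a fixed order and redraws each spin from its conditional law. If $Z_k$ is the configuration after $k$ sweeps, one estimates $\mu(f)$ by
$$\bar f_n=\frac1n\sum_{k=1}^nf(Z_k).$$

Under a Dobrushin condition, Wang and Wu [25] proved a concentration inequality for $\bar f_n$ whose speed is $n/N$ when $f$ depends on one variable. They pointed out that the speed ought to be $n$. Wang [24] obtained the speed $n$ from a dimension-free $T_2$-inequality, assuming a quadratic Dobrushin condition and one-site $T_2$-inequalities. A uniform spectral gap also gives the speed $n$ for bounded $f$ [12]. See [7] for mixing of the scan under approximate tensorization of entropy.

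These approaches need the whole system to relax at a rate independent of $N$, which is false at the critical point $\beta_c$. There the susceptibility diverges, and the Gibbs measure itself loses Gaussian concentration [8]. Polynomial bounds on the critical relaxation time are known for $d=2$ (Lubetzky and Sly [21]) and for $d\ge5$ (Bauerschmidt and Dagallier [6]). Inserted in the usual estimates, they give a speed $n/N^a$ with $a>0$.

The purpose of this paper is to decide whether observables of few spins really suffer this loss. We prove that, for bounded fields, **volume-independent Gaussian concentration of speed $n$ holds at $\beta_c$ if and only if $d\ge5$.**

The proof has three steps.

1. We prove a vertex version of the Aizenman–Graham inequality [3]. It gives a lower bound, in terms of the bubble diagram $B$, on the decrease of correlations when a site is deleted.
2. We deduce that entropy at scale $L$ tensorizes with constant $L^{2B+o(1)}$.
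3. We decompose a local observable into scales, with variance $L^{2-d+o(1)}$ at scale $L$. The contributions are summable if $2B<d-2$. The infrared bound gives $B<1.498$ for $d=5$, which is just enough.

Section 2 contains preliminaries. The results are stated in Section 3 and proved in Section 4.

## 2 Some preliminaries

### 2.1 Correlation inequalities

We work with a general ferromagnet on a countable set of sites, with couplings $J_{xy}=J_{yx}\ge0$ and $J_{xx}=0$. Sites $x,y$ are neighbours if $J_{xy}>0$. Throughout, each site has at most $\Delta$ neighbours, where $\Delta\ge1$, and $\sum_yJ_{xy}\le\bar J$. For a finite set $U$, let
$$\mu_U^h(\sigma)\propto\exp\Big(\sum_{\{x,y\}\subset U}J_{xy}\sigma_x\sigma_y+\sum_{x\in U} h_x\sigma_x\Big).$$
Conditioning on some spins gives a measure of the same form on the remaining sites.

Put $G_U(x,y)=\mu^0_U(\sigma_x\sigma_y)$ for $x,y\in U$, and $G_U(x,y)=0$ otherwise. This matrix is positive semidefinite. By Griffiths' inequalities its entries are nonnegative and increase with $U$ and $J$. Hence its $\ell^2$ operator norm $\|G_U\|$ increases too. Let $G=\sup_UG_U$.

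**Lemma 2.1** (Ding, Song and Sun [13, Theorem 1.1]). *For $x\in U$, $W\subset U$ and every $h\in\mathbb R^U$,*
$$0\le\mu^h_U(\sigma_x\mid\sigma_W=+)-\mu^h_U(\sigma_x\mid\sigma_W=-)\le2\mu^0_U(\sigma_x\mid\sigma_W=+).$$

Let $\delta_x(f)$ be the largest change of $f$ caused by flipping the spin at $x$. A monotone coupling and Lemma 2.1 give
$$|\mu^h_U(f\mid\sigma_W=+)-\mu^h_U(f\mid\sigma_W=-)|\le\sum_{x\in U}\delta_x(f)\,\mu^0_U(\sigma_x\mid\sigma_W=+).\tag{2.1}$$
For $W=\{z\}$ the last factor is $G_U(x,z)$. The case of a single site also gives $0\le\operatorname{Cov}(\sigma_x,\sigma_z)\le\operatorname{Var}(\sigma_z)G_U(x,z)$ under $\mu_U^h$. By symmetry,
$$0\le\operatorname{Cov}(\sigma_x,\sigma_z)\le\sqrt{\operatorname{Var}(\sigma_x)\operatorname{Var}(\sigma_z)}\;G_U(x,z).\tag{2.2}$$

We also use the following Simon–Lieb inequality. If $x\in K\subset U$ and $u\in U\setminus K$, then
$$G_U(u,x)\le\sum_{z\in K}c_zG_U(z,x),\qquad c_z=\sum_yG_{U\setminus K}(u,y)J_{yz}.\tag{2.3}$$
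Indeed, by (2.2) the function $\sum_{z\in K}c_z\sigma_z-\mu_U^0(\sigma_u\mid\sigma_K)$ is increasing. By the FKG inequality, its covariance with $\sigma_x$ is nonnegative.

### 2.2 Gibbs sampling and entropy

Fix a finite set $\Lambda$ and let $\mu=\mu_\Lambda^h$. Let $P_x$ be the conditional expectation given all spins except $\sigma_x$. It is an orthogonal projection in $L^2(\mu)$, and it commutes with $P_y$ unless $x,y$ are neighbours.

For an ordering $x_1,\dots,x_N$ of $\Lambda$, the Gibbs sampling $(Z_k)$ is the Markov chain with kernel $P=P_{x_1}\cdots P_{x_N}$. We write $\mathbb P_\nu$ for its law when $Z_0\sim\nu$, and $\mathbb P_\sigma$ when $Z_0=\sigma$. Set
$$\mathcal E(g)=\sum_{x\in\Lambda}\|g-P_xg\|_{L^2(\mu)}^2 .$$

Let $H(\cdot|\cdot)$ denote relative entropy. For a probability measure $\nu$ and $U\subset\Lambda$, define
$$H_U=\int H\big(\nu(\cdot\mid\sigma_{\Lambda\setminus U})\,\big|\,\mu(\cdot\mid\sigma_{\Lambda\setminus U})\big)\,d\nu ,\qquad H_x=H_{\{x\}}.$$
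Thus $H_\Lambda=H(\nu|\mu)$. If $\|h\|_\infty\le h_0$, the one-site conditional probabilities are bounded below. The two-point logarithmic Sobolev inequality then gives, for $\nu=g^2\mu$,
$$\sum_xH_x\le C(\bar J,h_0)\,\mathcal E(g).\tag{2.4}$$

## 3 Main results

**Theorem 3.1.** *Consider the nearest-neighbour model on $\mathbb Z^d$, with any scan order.*

*Let $d\ge5$ and $h_0\ge0$. There are $c,C>0$, depending only on $d$ and $h_0$, such that (a) and (b) hold whenever $0\le\beta\le\beta_c$, $\Lambda$ is finite, $\|h\|_\infty\le h_0$ and $\sum_x\delta_x(f)\le\alpha$.*

*(a) For every initial law $\nu$, all $t>0$ and all $n\ge1$,*
$$\mathbb P_\nu\big(\bar f_n-\mu(f)\ge t\big)\le\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}\exp\Big\{-\frac{c\,nt^2}{\alpha^2}\Big\}.\tag{3.1}$$

*(b) If $f$ depends on $l$ spins, then for every starting point $\sigma$, all $t>0$ and all $n\ge1$,*
$$\mathbb P_\sigma\Big(\bar f_n-\mu(f)\ge C\alpha\,(l/n)^{1/(4d+2)}+t\Big)\le2\exp\Big\{-\frac{c\,nt^2}{\alpha^2}\Big\}.\tag{3.2}$$

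*(c) In contrast, let $d\in\{2,3,4\}$, $\beta=\beta_c$, $h=0$ and $f(\sigma)=\sigma_0$. Then*
$$\liminf_{n\to\infty}\ n\operatorname{Var}_{\mathbb P_\mu}(\bar f_n)\longrightarrow\infty\qquad\text{as }\Lambda\uparrow\mathbb Z^d .$$
*Hence no bound $\mathbb P_\mu(\bar f_n\ge t)\le Ce^{-cnt^2}$ holds for all $n,t$ with $c,C>0$ independent of $\Lambda$.*

Part (a) comes from a result that uses no lattice structure. Consider the conditions
$$\textbf{(H1)}\qquad\sup_x\sum_yG(x,y)^2\le B,$$
$$\textbf{(H2)}\qquad\sup_x\sum_yG(x,y)^r\le A\quad\text{for some }1<r<1+\frac1B .$$
Since $B\ge1$, we have $r<2$. The susceptibility $\sum_yG(x,y)$ may be infinite.

**Theorem 3.2.** *Consider a ferromagnet as in Section 2.1 satisfying (H1) and (H2). Let $\Lambda$ be finite, $h\in\mathbb R^\Lambda$ and $\sum_x\delta_x(f)\le\alpha$. The constants below depend only on $\Delta,\bar J,A,B,r$ and the indicated parameters.*

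*(a) For every $\varepsilon>0$, every $V\subset\Lambda$ and every $\nu$,*
$$H_V\le C_\varepsilon|V|^\varepsilon\,\|G_V\|^B\sum_{x\in V}H_x .\tag{3.3}$$

*(b) For every $\nu$,*
$$|\nu(f)-\mu(f)|\le C\alpha\Big(\sum_{x\in\Lambda}H_x\Big)^{1/2}.\tag{3.4}$$

*(c) If $\|h\|_\infty\le h_0$, then (3.1) holds for every scan order, with $c=c(h_0)>0$.*

**Remark 3.3.** The speed $n$ is sharp. By Lemma 4.6, in zero field the asymptotic variance for a single spin is at least $1$.

The same lemma shows that $\sum_x\delta_x(f)$ cannot be replaced at $\beta_c$ by the $\ell^2$-norm of $(\delta_x(f))$. For the sum of the $l$ spins of a cube, the asymptotic variance is at least $\operatorname{Var}_\mu(f)^2/l$, and $\operatorname{Var}_\mu(f)/l\to\infty$. So the speed $n/l$ obtained in [24] for such sums cannot persist at the critical point.

**Remark 3.4.** Let $d\ge5$, $\beta\le\beta_c$, and let $\Lambda$ lie in a cube of side $L$. Lemma 4.5 gives $\|G_\Lambda\|\le CL^2$ and $B<3/2$. For bounded fields, (3.3) and (2.4) therefore give a logarithmic Sobolev inequality with constant
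$$C_\varepsilon L^{2B+\varepsilon}.$$
In particular, the dynamical critical exponent of the Glauber dynamics is less than $3$ in every dimension $d\ge5$. In [6] the exponent is determined by the amplitude in the mean-field bound on the susceptibility. Our argument needs an exponent below $d-2$.

**Remark 3.5.** Together with (2.4), inequality (3.4) is a transport-information inequality in the sense of [19]. Its linearization is $|\operatorname{Cov}_\mu(f,g)|\le C\alpha\sqrt{\mathcal E(g)}$. Hence, under the assumptions of Theorem 3.1(a), the stationary continuous-time Glauber dynamics $(X_s)$ satisfies
$$\int_0^\infty\operatorname{Cov}\big(f(X_0),f(X_s)\big)\,ds\le C\alpha^2 .$$

**Remark 3.6.** We do not claim that the exponent of the bias in (3.2) is optimal. Periodic boundary conditions are not covered. Lemma 4.6 shows that a finite bubble diagram is necessary for Theorem 3.2(c). Whether it is sufficient for a general ferromagnet is left open.

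## 4 Proofs of the main results

### 4.1 Deleting a vertex

The following lemma holds for every finite ferromagnet. Its second inequality is a vertex version of the inequality of Aizenman and Graham [3], which concerns derivatives in the couplings.

**Lemma 4.1.** *For $z\in U$ let $D_z=G_U-G_{U\setminus z}$. For all $u,v,x\in U$,*
$$0\le D_z(u,v)\le G_U(u,z)G_U(z,v),\tag{4.1}$$
$$G_U(u,x)G_U(x,v)\le\sum_{z\in U}G_U(x,z)^2D_z(u,v).\tag{4.2}$$

*Proof.* Under $\mu_U^0(\cdot\mid\sigma_z=1)$, the covariance of $\sigma_u$ and $\sigma_v$ is $G_U(u,v)-G_U(u,z)G_U(z,v)$. By (2.2) it is at most $G_{U\setminus z}(u,v)$. With Griffiths' inequality, this gives (4.1).

For (4.2) we use random currents. A current $\mathbf n$ on $W$ assigns a nonnegative integer to each edge inside $W$. Its weight is $\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$, and its sources are the vertices of odd total current. Write $ab$ for $\{a\}\triangle\{b\}$. Let $\Xi_W(S)$ be the total weight of currents on $W$ with source set $S$, and let $\Xi_W=\Xi_W(\emptyset)$. Then $G_W(a,b)=\Xi_W(ab)/\Xi_W$ for $a,b\in W$.

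The switching lemma [1, Lemma 2.2] says the following. For $a,b\in W'\subset W$, the product $\Xi_W(S)\,\Xi_{W'}(ab)$ is the total weight of the pairs $(\mathbf n_1,\mathbf n_2)$ on $W$ and $W'$, with sources $S\triangle ab$ and $\emptyset$, whose sum connects $a$ to $b$ inside $W'$.

Let $w_{ab}(K)$ be the total weight of pairs of currents on $K$, with sources $ab$ and $\emptyset$, whose sum connects all of $K$. Set $w_{ab}(K)=0$ unless $a,b\in K$. Switching, and decomposing according to the cluster of $a$, gives
$$\sum_{K\subset W,\ z\in K}w_{ab}(K)\,\Xi_{W\setminus K}^2=\Xi_W^2\,G_W(a,z)G_W(z,b).\tag{4.3}$$
For $z=a$ the condition $z\in K$ is automatic. In particular,
$$G_U(u,x)G_U(x,v)=\Xi_U^{-2}\sum_{K\subset U}w_{xv}(K)\,\Xi^2_{U\setminus K}\,G_U(u,x).$$

By (4.3), the sets $K\ni u$ contribute $G_U(x,u)^2G_U(u,v)$. This is the term $z=u$ in (4.2).

For $K\not\ni u$, bound $G_U(u,x)$ by (2.3), and expand
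$$\Xi^2_{U\setminus K}G_{U\setminus K}(u,y)=\sum_{K'\subset U\setminus K}w_{uy}(K')\,\Xi^2_{U\setminus(K\cup K')}.$$
For fixed $z,y,K'$, sum over $K\ni z$ using (4.3) in $U\setminus K'$. Since $G_{U\setminus K'}(x,z)\le G_U(x,z)$, these sets $K$ contribute at most $\sum_{z\ne u}G_U(x,z)^2R_z$, where
$$R_z=\sum_{K'\subset U\setminus z}\ \sum_yJ_{yz}\,w_{uy}(K')\,\frac{\Xi^2_{U\setminus K'}}{\Xi^2_U}\,G_{U\setminus K'}(z,v).$$

It remains to prove $R_z\le D_z(u,v)$ for $z\neq u$. By switching, $\Xi_U\Xi_{U\setminus z}D_z(u,v)$ is the weight of the pairs on $U$ and $U\setminus z$, with sources $uv$ and $\emptyset$, whose sum does not connect $u$ to $v$ inside $U\setminus z$. This is also true, trivially, when $v=z$.

Let $K'$ be the cluster of $u$ inside $U\setminus z$. Keep only the pairs in which exactly one edge $yz$ between $K'$ and $z$ carries current, and that current equals $1$. This gives
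$$D_z(u,v)\ge\sum_{K'\subset U\setminus z}\ \sum_yJ_{yz}\,w_{uy}(K')\,\frac{\Xi_{U\setminus K'}\,\Xi_{(U\setminus K')\setminus z}}{\Xi_U\,\Xi_{U\setminus z}}\,G_{U\setminus K'}(z,v).$$
Finally,
$$\frac{\Xi_W}{\Xi_{W\setminus z}}=\mu^0_{W\setminus z}\Big(\cosh\sum_{y\in W\setminus z}J_{yz}\sigma_y\Big)$$
increases with $W\ni z$, by Griffiths' inequalities. Hence $\Xi_{(U\setminus K')\setminus z}/\Xi_{U\setminus z}\ge\Xi_{U\setminus K'}/\Xi_U$, and so $D_z(u,v)\ge R_z$. ∎

From here to the end of Section 4.3 we assume (H1) and (H2). We follow the operator norm through a high trace power, as is customary in stochastic localization [9].

**Lemma 4.2.** *Let $m\ge4$ be an integer and let $\tau(U)=\operatorname{Tr}G_U^m$. Suppose $1\le|U|\le2^m$. Put $\lambda=\|G_U\|$ and $q_z=1-\tau(U\setminus z)/\tau(U)$. Then*
$$\sum_{z\in U}q_z\ge m\Big(\frac{\lambda}{B|U|^{1/m}}-B-Cm\lambda^{1-2/r}\Big),\tag{4.4}$$
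*and for $W\subset U$,*
$$\sum_{z\in W}q_z\le mA^{1/r}|W|^{1-1/r}.\tag{4.5}$$

*Proof.* Write $M=G_U$, $\tau=\tau(U)$ and $\rho=|U|^{1/m}\le2$. For $s_i\in[0,1]$,
$$\sum_is_i-\sum_{i<j}s_is_j\le1-\prod_i(1-s_i)\le\sum_is_i .$$
Apply this to each closed path in the expansion of $\operatorname{Tr}M^m-\operatorname{Tr}(M-D_z)^m$. Using (4.1), we obtain
$$\tau q_z\le m(M^{m+1})_{zz},\tag{4.6}$$
$$\tau q_z\ge m\operatorname{Tr}(M^{m-1}D_z)-\sum_{1\le i<j\le m}(M^{j-i+1})_{zz}\,(M^{m+1-(j-i)})_{zz}.\tag{4.7}$$

Let $\Pi$ be the coordinate projection on $W$. Then
$$\operatorname{Tr}(\Pi M^{m+1})\le\|M^{1/2}\Pi M^{1/2}\|\,\tau=\|\Pi M\Pi\|\,\tau.$$
By Hölder's inequality and (H2), the row sums of $\Pi M\Pi$ are at most $A^{1/r}|W|^{1-1/r}$. So (4.6) gives (4.5).

We now sum (4.7) over $z$. The power mean inequality and $\lambda\le\tau^{1/m}$ give
$$\operatorname{Tr}M^{m+1}\ge\lambda\tau/\rho,\qquad\operatorname{Tr}M^{m-1}\le\rho\tau/\lambda .$$
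Summing (4.2) over $x$ shows that $M^2\le B\sum_zD_z$ entrywise. Hence the first term of (4.7) contributes at least $m\lambda\tau/(B\rho)$.

There are $m$ pairs with $j-i\in\{1,m-1\}$. Each contributes at most $B\tau$ to the subtracted sum, since $(M^2)_{zz}\le B$. For the other pairs, the log-convexity of $p\mapsto(M^p)_{zz}$ bounds the product by $(M^3)_{zz}(M^{m-1})_{zz}$.

To estimate $(M^3)_{zz}$, let $g=M(z,\cdot)$, $s=\lambda^{-1/r}$ and $g'=g1_{\{g>s\}}$. By (H2), $\|g'\|_1\le As^{1-r}$ and $\|g-g'\|_2^2\le As^{2-r}$. The entries of $M$ are at most $1$, so
$$(M^3)_{zz}=\langle g,Mg\rangle\le2\|g'\|_1^2+2\lambda\|g-g'\|_2^2\le C\lambda^{2-2/r}.$$
The remaining pairs thus contribute at most $Cm^2\lambda^{1-2/r}\tau$ in total, which proves (4.4). ∎

### 4.2 Tensorization of entropy

The next lemma collects two known arguments: entropic independence [4, 10], and the reduction to small components of [11].

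**Lemma 4.3.** *There is $T=T(\Delta,\bar J)$ such that, for all $U\subset\Lambda$,*
$$\sum_{z\in U}(H_U-H_{U\setminus z})\le\|G_U\|\,H_U,\tag{4.8}$$
$$H_U\le e^{T\|G_U\|}\sum_{x\in U}H_x .\tag{4.9}$$

*Proof.* Fix the spins outside $U$, and let $\nu',\mu'$ be the conditional laws. By the chain rule, (4.8) follows from
$$\sum_{z\in U}H(\nu'_z|\mu'_z)\le\|G_U\|\,H(\nu'|\mu'),$$
where the subscript denotes a one-site marginal.

The left side is a function $\Psi(b)$ of the m<span>ean vector</span> $b$ of $\nu'$, with Hessian $\operatorname{diag}(1-b_z^2)^{-1}$. Also $H(\nu'|\mu')\ge\Gamma(b)$, where $\Gamma$ is the Legendre transform of the log-Laplace transform of $\mu'$. The Hessian of $\Gamma$ is the inverse covariance matrix of the exponential tilt of $\mu'$ with mean $b$. By (2.2), the correlation matrix of this tilt has norm at most $\|G_U\|$.

Hence $\|G_U\|\Gamma-\Psi$ is convex. It vanishes, together with its gradient, at the mean of $\mu'$, so it is nonnegative. This proves (4.8).

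Now delete the sites of $U$ independently at rate $1$, and let $U_t$ be the set remaining at time $t$. By (4.8),
$$\tfrac{d}{dt}\,\mathbb EH_{U_t}\ge-\|G_U\|\,\mathbb EH_{U_t},$$
so $H_U\le e^{T\|G_U\|}\,\mathbb EH_{U_T}$ for every $T$.

By tensorization for product measures, $H_{U_T}\le\sum_KH_K$, where $K$ runs over the connected components of $U_T$. The interaction inside $K$ has oscillation at most $\bar J|K|$. The Holley–Stroock comparison with a product measure therefore gives $H_K\le e^{\bar J|K|}\sum_{x\in K}H_x$.

A given site belongs to at most $(e\Delta)^j$ connected sets of size $j$, and each survives with probability $e^{-Tj}$. Thus
$$\mathbb EH_{U_T}\le\sum_{x\in U}H_x\sum_{j\ge1}\big(\Delta e^{1+\bar J-T}\big)^j .$$
Taking $e^T=2\Delta e^{1+\bar J}$ gives (4.9). ∎

*Proof of Theorem 3.2(a).* Fix $0<\varepsilon<1/2$. By (4.9) we may assume that $|V|$ is large. Set
$$m=\lceil\varepsilon^{-1}\log|V|\rceil,\qquad B'=e^{2\varepsilon}B,\qquad\Phi(U)=\tau(U)^{B'/m}.$$
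We claim that, for every nonempty $U\subset V$,
$$H_U\le\Phi(U)\,R,\qquad\text{where } R=|V|^{T\varepsilon}\sum_{x\in V}H_x .\tag{4.10}$$
We use induction on $|U|$, and write $\lambda=\|G_U\|$. If $\lambda\le\varepsilon\log|V|$, the claim follows from (4.9) and $\Phi\ge1$. This covers singletons.

Suppose $\lambda>\varepsilon\log|V|$. Then $m\le2\lambda/\varepsilon^2$, so the last two terms inside the bracket in (4.4) are $o(\lambda)$ as $|V|\to\infty$, uniformly in $U$. Since $|U|^{1/m}\le e^\varepsilon$, we get $\sum_zq_z\ge m\lambda/B'$. As $B'\le m$, concavity gives
$$\sum_{z\in U}\Phi(U\setminus z)=\Phi(U)\sum_{z\in U}(1-q_z)^{B'/m}\le(|U|-\lambda)\Phi(U).$$
In particular $|U|>\lambda$. By (4.8) and the induction hypothesis,
$$(|U|-\lambda)H_U\le\sum_{z\in U}H_{U\setminus z}\le(|U|-\lambda)\Phi(U)R .$$
This proves (4.10).

Finally,
$$\Phi(V)\le\big(e^\varepsilon\|G_V\|\big)^{B'}\le C|V|^{B'-B}\|G_V\|^B.$$
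Since $\varepsilon$ is arbitrary, (3.3) follows. ∎

### 4.3 Removing the dependence on the volume

We may assume $\sum_x\delta_x(f)=1$. Define
$$\varphi(z)=\sum_x\delta_x(f)\,G(x,z).$$
By (2.1), $\varphi(z)$ bounds the influence of $\sigma_z$ on the conditional mean of $f$, whichever other spins have been fixed. We have $\varphi\le1$, and $\sum_z\varphi(z)^r\le A$ by convexity.

We look for a set of spins that reveals little about $f$, but whose removal leaves a subcritical system.

**Lemma 4.4.** *Let $a=r/(2-r)$. For every $0<\eta\le1/2$ there is $U\subset\Lambda$ such that*
$$|U|\le A\eta^{-a},\qquad\|G_U\|\le C\eta^{1-r},\qquad\sum_{z\in\Lambda\setminus U}\varphi(z)^2\le C\eta\log^2(1/\eta).$$

*Proof.* Let $V=\{z\in\Lambda:\varphi(z)^{2-r}>\eta\}$. Then $|V|\le A\eta^{-a}$ and $\sum_{\Lambda\setminus V}\varphi^2\le A\eta$.

Take $m=4+\lceil\log_2(A\eta^{-a})\rceil$. Choose $U\subset V$ to minimize
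$$\log(1+\tau(U))+\frac1\eta\sum_{z\in V\setminus U}\varphi(z)^2 .$$
The minimum is at most $\log(1+|V|^{m+1})\le C\log^2(1/\eta)$. This proves the first and third bounds.

For the second, suppose $U\ne\emptyset$. Comparing $U$ with $U\setminus z$ and using $\tau(U)\ge1$, we get
$$\frac{q_z}2\le\log\frac{1+\tau(U)}{1+\tau(U\setminus z)}\le\frac{\varphi(z)^2}\eta .$$
Let $W=\{z\in U:\varphi(z)>\eta\}$. The last display gives $\sum_{U\setminus W}q_z\le2A\eta^{1-r}$. Since $|W|\le A\eta^{-r}$, inequality (4.5) gives $\sum_Wq_z\le mA\eta^{1-r}$. Inserting these in (4.4) yields
$$\|G_U\|\le C(\eta^{1-r}+m)\le C'\eta^{1-r}.\qquad∎$$

*Proof of Theorem 3.2(b).* Let $U^{(i)}$ be the set given by Lemma 4.4 for $\eta=2^{-i}$. Put $U_0=\emptyset$ and $U_j=\bigcap_{i\ge j}U^{(i)}$ for $j\ge1$. These sets increase with $j$, and
$$v_j:=\sum_{z\in\Lambda\setminus U_j}\varphi(z)^2\le C(j+1)^22^{-j}.$$
By part (a),
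$$H_{U_j}\le C_\varepsilon\,2^{j(B(r-1)+a\varepsilon)}\sum_xH_x .$$

Let $f_j=\mu(f\mid\sigma_{\Lambda\setminus U_j})$, so that $f_0=f$. As $\Lambda$ is finite, $v_j=0$ for large $j$. By (2.1), $f_j$ is then the constant $\mu(f)$.

Fix the spins outside $U_{j+1}$, and let $\nu',\mu'$ be the conditional laws. Under $\mu'$, reveal the spins of $U_{j+1}\setminus U_j$ one at a time. This writes $f_j-f_{j+1}$ as a sum of martingale increments. The increment at $z$ lies, conditionally, in an interval of length at most $\varphi(z)$. Hoeffding's lemma gives
$$\mu'\big(e^{\theta(f_j-f_{j+1})}\big)\le e^{\theta^2v_j/8},\qquad\theta\in\mathbb R.$$
By the entropy inequality, $|\nu'(f_j-f_{j+1})|\le\sqrt{v_jH(\nu'|\mu')/2}$. Averaging over the fixed spins under $\nu$ and summing over $j$,
$$|\nu(f)-\mu(f)|\le\sum_{j\ge0}\sqrt{v_jH_{U_{j+1}}}\le C_\varepsilon\Big(\sum_xH_x\Big)^{1/2}\sum_{j\ge0}(j+1)\,2^{-j(1-B(r-1)-a\varepsilon)/2}.$$
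By (H2) we have $B(r-1)<1$, so the series converges when $\varepsilon$ is small. ∎

*Proof of Theorem 3.2(c).* We use a Feynman–Kac argument as in [26], together with the detectability lemma of [5]:
$$\|Pg\|^2+\Delta^{-2}\mathcal E(Pg)\le\|g\|^2,\tag{4.11}$$
where the norms are those of $L^2(\mu)$.

We recall the proof of (4.11). Let $g_{N+1}=g$, $g_j=P_{x_j}g_{j+1}$ and $s_j=\|g_j-g_{j+1}\|$. Then $\sum_js_j^2=\|g\|^2-\|Pg\|^2$. The quantity $\|(I-P_{x_i})g_j\|$ vanishes for $j=i$. As $j$ decreases, it can grow only when $x_j$ is a neighbour of $x_i$, and then by at most $s_j$. Squaring and summing over $i$ gives (4.11).

Assume $\mu(f)=0$, so that $|f|\le1$. Let $0\le\theta\le1$, and let $u=Pg$ be normalized by $\|u\|=1$. By (3.4), (2.4) and (4.11),
$$\begin{aligned}\|e^{\theta f}u\|^2&\le1+2\theta\,\mu(fu^2)+5\theta^2\\&\le1+C\theta\sqrt{\mathcal E(u)}+5\theta^2\\&\le e^{C'\theta^2}\big(1+\Delta^{-2}\mathcal E(u)\big)\le e^{C'\theta^2}\|g\|^2 .\end{aligned}$$
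For $\theta\ge1$ we have trivially $\|e^{\theta f}P\|\le e^{\theta^2}$. Therefore, for all $\theta\ge0$,
$$\mathbb E_\nu\, e^{\theta n\bar f_n}=\Big\langle\frac{d\nu}{d\mu},\,P(e^{\theta f}P)^n1\Big\rangle\le\Big\|\frac{d\nu}{d\mu}\Big\|\,e^{Cn\theta^2}.$$
Markov's inequality and optimization over $\theta$ give (3.1). ∎

### 4.4 The nearest-neighbour model

**Lemma 4.5.** *For $d\ge5$ and $\beta\le\beta_c$,*
$$G(0,x)\le C_d(1+|x|)^{2-d},\qquad\sum_xG(0,x)^2\le1.498 .$$
*Consequently, (H1) and (H2) hold uniformly in $\beta\le\beta_c$.*

*Proof.* The first estimate is the usual pointwise infrared bound; see [14].

For the second, let $\omega(p)=\frac1d\sum_i\cos p_i$, and let integrals be taken against the uniform probability on $[-\pi,\pi]^d$. For $\beta<\beta_c$, the infrared bound of [17] and the identity $G(0,0)=1$ give
$$0\le\widehat G(p)\le\frac1{2d\beta(1-\omega(p))},\qquad\int\widehat G=1 .$$
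Fix $\gamma>1/(2d\beta_c)$ and put $F=\gamma/(1-\omega)$. For $\beta$ close to $\beta_c$ we have $\widehat G\le F$. Since $F\ge\gamma/2$,
$$\widehat G^2\le F^2-F(F-\widehat G)\le F^2-\frac\gamma2(F-\widehat G).$$
Integrate and let $\beta\uparrow\beta_c$. By monotone convergence, at $\beta_c$,
$$\sum_xG(0,x)^2\le\min\Big\{\gamma^2I_2(d),\ \ \gamma^2\Big(I_2(d)-\frac{I_1(d)}2\Big)+\frac\gamma2\Big\}.\tag{4.12}$$
Here, for $j=1,2$,
$$I_j(d)=\int(1-\omega)^{-j}=\int_0^\infty t^{j-1}e^{-t}\Big(\frac1\pi\int_0^\pi e^{(t/d)\cos s}\,ds\Big)^d\,dt .$$

These are standard simple random walk integrals; see [20, Appendix B] for their rigorous evaluation. The values we need are
$$I_1(5)=1.1563\ldots,\qquad I_2(5)=1.9349\ldots,\qquad I_2(6)<1.52,\qquad I_2(7)<1.37 .$$
Moreover $I_2(d)$ decreases with $d$, by Jensen's inequality applied to the averages that omit one coordinate.

Fisher's inequality [16] states that $\tanh\beta_c\ge1/\kappa_d$, where $\kappa_d\le2d-1$ is the connective constant of self-avoiding walks. So we may always take $\gamma=1-1/(2d)$. For $d\ge6$, the first bound in (4.12) is then less than $1.37$.

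For $d=5$ we use the bound $\kappa_5\le8.8602$ of Pönitz and Tittmann [22]. It gives $\beta_c>0.113343$, so we may take $\gamma=0.8823$. The second bound in (4.12) is at most
$$0.8823^2\times1.357+0.44115<1.498 .$$

Finally, $d/(d-2)\le5/3<1+1/1.498$. So (H2) holds with any $r$ strictly between the last two numbers. ∎

The converse rests on a Cramér–Rao bound, in the spirit of [18].

**Lemma 4.6.** *For every Ising measure on a finite set, every scan order and every $f$,*
$$\liminf_{n\to\infty}\ n\operatorname{Var}_{\mathbb P_\mu}(\bar f_n)\ge\sum_y\operatorname{Cov}_\mu(f,\sigma_y)^2 .$$

*Proof.* Let $\psi_y=\operatorname{Cov}_\mu(f,\sigma_y)$, and assume $\psi\neq0$. Consider the stationary Gibbs sampling for the field $h+s\psi$. Let $S$ be the derivative at $s=0$ of the log-likelihood of $(Z_0,\dots,Z_n)$. By stationarity,
$$\operatorname{Cov}(\bar f_n,S)=\frac d{ds}\mu_\Lambda^{h+s\psi}(f)\Big|_{s=0}=\|\psi\|_2^2 .$$
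The variable $S$ is the centred version of $\langle\psi,Z_0\rangle$, plus one martingale difference for each update. An update at $y$ contributes $\psi_y$ times the new spin minus its conditional mean. Hence $\operatorname{Var}S\le\|\psi\|_1^2+n\|\psi\|_2^2$. The Cauchy–Schwarz inequality gives the result. ∎

*Proof of Theorem 3.1.* Part (a) follows from Theorem 3.2(c) and Lemma 4.5.

For (c), Lemma 4.6 gives the lower bound $\sum_yG_\Lambda(0,y)^2$, which increases to the bubble diagram $\sum_yG(0,y)^2$. At $\beta_c$ this is infinite for $d=3,4$, by a theorem of Duminil-Copin and Panis [15]. For $d=2$ it is infinite by the Cauchy–Schwarz inequality and Simon's bound [23], which says that $\sum_{\|y\|_\infty=L}G(0,y)\ge c>0$ for all $L$.

For (b), let $Q_L=[-L,L]^d\cap\mathbb Z^d$. Let $b_L$ be the mean of $\sigma_0$ in $Q_L$ at $\beta_c$, with zero field and plus boundary condition. We first show that
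$$b_L\le CL^{-1/4}.\tag{4.13}$$
Under the plus measure on $Q_L$, every spin has mean at least $b_{2L}$. The relative entropy of this measure with respect to $\mu^0_{Q_L}$ is at most $CL^{d-1}$. By Aizenman and Fernández [2], the magnetization at $\beta_c$ in a constant field $s>0$ is at most $Cs^{1/3}$. The entropy inequality therefore gives
$$s|Q_L|\,b_{2L}\le CL^{d-1}+\log\mu^0_{Q_L}\big(e^{s\sum_x\sigma_x}\big)\le CL^{d-1}+C|Q_L|s^{4/3}.$$
Taking $s=L^{-3/4}$ and using that $b_L$ decreases in $L$ proves (4.13).

Now suppose that $f$ is increasing. Let $U$ be the set of sites of $\Lambda$ within $\ell^\infty$-distance $L$ of the $l$ sites on which $f$ depends, so that $|U|\le ClL^d$. Let $\mu^+$ be $\mu$ conditioned on plus spins in $\Lambda\setminus U$. By monotonicity, (2.1) and Griffiths' inequalities,
$$\mu^+(f)-\mu(f)\le\alpha b_L.$$

Run the Gibbs sampling of $\mu^+$ on $U$, in the induced order, starting from $\sigma_U$. In the monotone coupling it dominates the original chain. Its field is bounded by $h_0+2d\beta_c$, and the density of its initial law is at most $e^{C|U|}$. By part (a), for $s>0$,
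$$\mathbb P_\sigma\big(\bar f_n-\mu(f)\ge\alpha b_L+s\big)\le\exp\{ClL^d-cns^2/\alpha^2\}.$$
Take $s=t+C'\alpha\sqrt{lL^d/n}$ with $C'$ large, and $L=\lceil(n/l)^{2/(2d+1)}\rceil$. For $n\ge l$, (4.13) then gives (3.2) with prefactor $1$. For $n<l$, (3.2) is trivial once $C\ge1$.

Decreasing functions are treated in the same way, with minus spins. A general $f$ is the sum of the increasing function $f+\frac12\sum_x\delta_x(f)\sigma_x$ and the decreasing function $-\frac12\sum_x\delta_x(f)\sigma_x$. Both depend on at most $l$ spins and satisfy $\sum_x\delta_x\le2\alpha$. A union bound completes the proof. ∎

## References

[1] M. Aizenman, H. Duminil-Copin and V. Sidoravicius. Random currents and continuity of Ising model's spontaneous magnetization. *Comm. Math. Phys.* 334 (2015).

[2] M. Aizenman and R. Fernández. On the critical behavior of the magnetization in high-dimensional Ising models. *J. Stat. Phys.* 44 (1986).

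[3] M. Aizenman and R. Graham. On the renormalized coupling constant and the susceptibility in $\varphi^4_4$ field theory and the Ising model in four dimensions. *Nuclear Phys. B* 225 (1983).

[4] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC* (2022).

[5] A. Anshu, I. Arad and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93 (2016).

[6] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77 (2024).

[7] A. Blanca and M. T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750.

[8] J.-R. Chazottes, S. Gallo and D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

[9] Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.* 31 (2021).

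[10] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS* (2022).

[11] Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC* (2021).

[12] I. Chlebicka, K. Łatuszyński and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.* 35 (2025).

[13] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186 (2023).

[14] H. Duminil-Copin. Lectures on the Ising and Potts models on the hypercubic lattice. arXiv:1707.00520.

[15] H. Duminil-Copin and R. Panis. New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions. *Comm. Math. Phys.* 406 (2025).

[16] M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.* 162 (1967).

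[17] J. Fröhlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50 (1976).

[18] P. E. Greenwood, I. W. McKeague and W. Wefelmeyer. Information bounds for Gibbs samplers. *Ann. Statist.* 26 (1998).

[19] A. Guillin, C. Léonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* 144 (2009).

[20] T. Hara and G. Slade. The lace expansion for self-avoiding walk in five or more dimensions. *Rev. Math. Phys.* 4 (1992).

[21] E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. *Comm. Math. Phys.* 313 (2012).

[22] A. Pönitz and P. Tittmann. Improved upper bounds for self-avoiding walks in $\mathbb Z^d$. *Electron. J. Combin.* 7 (2000), R21.

[23] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* 77 (1980).

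[24] N.-Y. Wang. Concentration inequalities for Gibbs sampling under $d_{l_2}$-metric. *Electron. Commun. Probab.* 19 (2014), no. 63.

[25] N.-Y. Wang and L. Wu. Convergence rate and concentration inequalities for Gibbs sampling in high dimension. *Bernoulli* 20 (2014), 1698–1716.

[26] L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000).
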